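# All or Nothing: The Limits of Bayesian Minimax Model Estimation in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest posterior variance $M_T$ left after $T$ steps of exploration in a Markov decision process (MDP) with $S$ states and $A\ge2$ actions. Once $T$ passes an unspecified threshold, Bayesian $\kappa$-Explorer (Gu et al., 2026b) brings $M_T$ within a factor $\eta^{-1/\kappa}$ of an allocation benchmark, up to lower-order terms. We ask how far this threshold and this factor can be improved when the kernel is drawn from a symmetric Dirichlet prior of fixed concentration $\beta$.

The optimal learning curve turns out to be discontinuous. For $T=o(S^{1+1/(A\beta)})$, no learner lowers $M_T$ at all, although an agent that knows the kernel nearly meets the benchmark polynomially earlier. At every larger budget exponent, a posterior-mean planner meets the benchmark within $S^{o(1)}$. We further prove that the finite-$\kappa$ loss is real: for $\beta=1$, it lies between $S^{1/(A\kappa)-o(1)}$ and $S^{2/(A\kappa)+o(1)}$.

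## 1. Introduction

Minimax model estimation asks an agent to learn every transition distribution of an MDP accurately from one trajectory. The natural benchmark is the best stationary allocation of samples. It has been studied for directly sampled distributions (Shekhar et al., 2020) and under the flow constraints of an MDP (Tarbouriech et al., 2020; Gu et al., 2026a).

Collecting samples at a rarely visited state has two costs: the agent must find an entrance to the state, and it must travel there repeatedly. The benchmark accounts only for travel, about which much is known. Control can shorten hitting times polynomially (Azar et al., 1996; Georgakopoulos et al., 2019). Sparse random chains mix rapidly (Bordenave et al., 2019), yet poorly connected vertices can raise their cover time to a higher power of $S$ (Cai and Perarnau, 2020). These works treat uncontrolled walks or known graphs, so they do not price discovery.

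Gu et al. (2026b) put Dirichlet priors on the transitions and use the $\kappa$th power of the posterior variance as a reward. For $T\ge T_0$, they prove that $M_T\le\eta^{-1/\kappa}C^\star/T$ plus lower-order terms. Here $C^\star/T$ is the benchmark and $\eta<1/(2SA)$ is an occupancy floor. They do not quantify $T_0$ or give a lower bound on the factor $\eta^{-1/\kappa}$.

In this work, we examine both quantities on kernels drawn from the prior itself. We find the exact exponent of the best possible threshold. Before it, $M_T$ stays at its initial value, and immediately after it, $M_T$ can be polynomially smaller. We also show that the finite-$\kappa$ factor cannot in general be improved beyond $S^{\Theta(1/\kappa)}$. We know of no earlier results of either kind. The closest analysis is that of Cai and Perarnau (2020), from whom we borrow the comparison of in-neighborhoods with branching processes.

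Section 2 sets up the model and Section 3 states the results. Section 4 works out two examples. Section 5 presents the analysis, with proofs in the appendices.

## 2. Problem Formulation

Fix $A\ge2$ and $\beta>0$, and let $S\to\infty$. We call a state–action pair $i=(s,a)$ a *row* and write $P_i=P(\cdot\mid s,a)$. The rows are independent with law $\operatorname{Dir}(\alpha,\dots,\alpha)$, where $\alpha=\beta/S$. The *column* of a state $v$ is the vector $(P_i(v))_i$.

The trajectory starts at a fixed state. Let $N_T(s)$, $N_T(i)$ and $N_T(i,s')$ be the state, row and transition counts in its first $T$ steps. The posterior mean, the posterior variance and our objective are

$$
\mu_T(s'\mid i)=\frac{\alpha+N_T(i,s')}{\beta+N_T(i)},\qquad
V_T(i)=\frac{1-\|\mu_T(\cdot\mid i)\|_2^2}{N_T(i)+\beta+1},\qquad
M_T=\max_iV_T(i).
$$

We always have $M_T\le M_0=(1-1/S)/(\beta+1)$.

A *learner* chooses actions using the history, the parameters $(S,A,\beta,T)$ and private randomness. An *oracle* may also use $P$, and is scored by the same formula for $M_T$. The learner *Random* plays uniformly random actions.

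Let $\mathcal D$ be the set of probability vectors $d$ on rows that satisfy the flow equations $\sum_ad(s,a)=\sum_id_iP_i(s)$. With $c_i=1-\|P_i\|_2^2$, the benchmark constant is

$$
C^\star=\min_{d\in\mathcal D}\max_i c_i/d_i.
$$

For $\kappa\ge1$, let $d^\kappa$ be the unique maximizer over $\mathcal D$ of

$$
U_\kappa(d)=\frac1{1-\kappa}\sum_ic_i^\kappa d_i^{1-\kappa}\quad(\kappa>1),\qquad U_1(d)=\sum_ic_i\log d_i,
$$

and set $C_\kappa=\max_ic_i/d_i^\kappa$. The diameter $D$ is the largest optimal expected travel time between two states.

**Remark.** Gu et al. (2026b) show that the surrogate gap of their algorithm vanishes as $T\to\infty$. Empirical occupancies satisfy the flow equations in the limit, so they converge to $d^\kappa$. Hence $C_\kappa$ is the limit of $TM_T$ for Bayesian $\kappa$-Explorer, whichever Dirichlet prior it uses internally.

Throughout, "whp" means with probability tending to one over the kernel and the trajectory. We write $X=S^{x+o(1)}$ when $\log X/\log S\to x$ in probability.

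## 3. Discover-then-Sweep

We describe a learner that attains the optimal curve and then state the bounds.

### 3.1 Algorithm

An *edge* is a triple $(s,a,s')$, and a *walk* is a sequence of consecutive edges. A set of states is *large* if its size is at least $n_\star=\lceil S/(\log S)^{1/4}\rceil$.

**Discovery.** The learner plays Random for half of the budget and freezes the resulting posterior mean $\mu$. It *trusts* each edge that was observed at least $\log^6S$ times.

**Posterior-mean routing.** The *route* from $s$ to a set $K$ is the most probable walk under $\mu$ among trusted walks from $s$ to $K$ of length at most $\log^2S$. Dynamic programming computes it. Let $G_K$ consist of the $n_\star$ states with the most probable routes.

> **Algorithm 1: Discover-then-Sweep**
>
> 1. Play Random for $\lfloor T/2\rfloor$ steps. Freeze $\mu$ and the trusted edges.
> 2. Perform *sweeps* until the budget ends. A sweep starts with all rows unmarked and repeats the following until all are marked.
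>    - Let $K$ be the set of states that have an unmarked row.
>    - If the current state is in $K$, play one of its unmarked actions and mark it.
>    - Otherwise play Random until the state is in $G_K$. Follow the route until it ends or the trajectory leaves it. If there is no route, play one random action.

Planning on well-observed transitions goes back to Kearns and Singh (2002). Repeated travel to the undersampled set follows Tarbouriech et al. (2021).

### 3.2 Main Guarantees

Put $\gamma=A\beta$ and define

$$
\nu(dp)=\gamma p^{-1}(1-p)^{\beta-1}dp,\qquad
m(q)=\int_0^1p^q\,\nu(dp)=\gamma\frac{\Gamma(q)\Gamma(\beta)}{\Gamma(q+\beta)}.
$$

The function $m$ decreases to zero and $m(1)=A$. Thus $m(q^\star)=1$ has a unique solution $q^\star>1$. Set

$$
\chi=\frac1\gamma+\frac1{q^\star},\qquad \xi=\max\{1,\chi\},\qquad \tau^\star=1+\frac1\gamma>\xi .
$$

**Theorem 1 (Optimal learning curve).** *We have $C^\star=S^{\xi+o(1)}$ and $D=S^{\chi+o(1)}$. For every $\epsilon>0$, the following hold whp.*

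*(a) If $T=o(S^{\tau^\star})$, every learner has $M_T=M_0$.*

*(b) If $T=\lceil S^\tau\rceil$ with $\tau>\xi$, every oracle has $M_T\ge S^{\xi-\epsilon}/T$, and some oracle has $M_T\le S^{\xi+\epsilon}/T$.*

*(c) If $T=\lceil S^\tau\rceil$ with $\tau>\tau^\star$, Algorithm 1 has $M_T\le S^{\xi+\epsilon}/T$, whereas Random has $M_T=S^{\tau^\star+o(1)}/T$.*

As $\tau$ crosses $\tau^\star$, the best achievable $M_T$ jumps from a constant to $S^{-(\tau^\star-\xi)+o(1)}$. For $\xi<\tau<\tau^\star$, every learner misses the benchmark by a power of $S$. So $\tau^\star$ is the optimal exponent for the threshold $T_0$ of a near-optimality guarantee. Active exploration cannot improve on Random in this exponent, but it gains a polynomial factor afterwards.

**Theorem 2 (Price of finite $\kappa$).** *For fixed $\kappa\ge1$ and $\epsilon>0$, whp*

$$
S^{1+1/(\gamma\kappa)-\epsilon}\le C_\kappa\le(D+1)^{1/\kappa}C^\star .
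$$

When $\chi\le1$, the loss $C_\kappa/C^\star$ therefore lies between $S^{1/(\gamma\kappa)-o(1)}$ and $S^{\chi/\kappa+o(1)}$. No fixed $\kappa$ then gives a bounded loss, even with unlimited data. For all $A$ and $\beta$, the choice $\kappa=1$ has no better exponent than Random.

## 4. Case Studies

**Unit concentration.** For $\beta=1$ we have $m(q)=A/q$. Hence $q^\star=\gamma=A$, $\chi=2/A$ and $\xi=1$. Up to factors $S^{o(1)}$, the values of $M_T$ are as follows.

| Budget $T=S^\tau$ | Best oracle | Best learner | Random |
|---|---|---|---|
| $1<\tau<1+1/A$ | $S/T$ | $M_0$ | $M_0$ |
| $\tau>1+1/A$ | $S/T$ | $S/T$ | $S^{1+1/A}/T$ |

With two actions, the optimal variance drops from about $1/2$ to $S^{-1/2+o(1)}$ at $T=S^{3/2+o(1)}$. The two equal terms of $\chi$ mirror Janson's (1999) theorem for randomly weighted complete graphs, where the farthest vertex is twice as far away as a typical one.

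**A sparser prior.** For $A=2$ and $\beta=1/2$, we get $q^\star\approx3.38$, $\xi\approx1.30$ and $\tau^\star=2$. Travel now makes the benchmark superlinear in $S$, and the optimal variance drops by a factor of about $S^{0.70}$.

## 5. Theoretical Analysis

The analysis has three parts. We first bound the speed of discovery and travel. We then construct routes that match these bounds and can be learned. Last, we analyze the surrogate optimizer.

For $\rho\in\{1,1/A\}$, the *weight* $w_\rho$ of a walk is the product of $\rho P(s'\mid s,a)$ over its edges. Any oracle follows a given walk with probability at most $w_1$, and Random follows it with probability $w_{1/A}$. Let $q_\rho$ solve $\rho^qm(q)=1$, so that $q_1=q^\star$ and $q_{1/A}=1$. Below, $\epsilon>0$ is an arbitrary small constant.

### 5.1 Limits on Discovery and Travel

**Lemma 1 (Discovery).** *If $T=o(S^{\tau^\star})$, every learner leaves some state unvisited whp.*

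**Lemma 2 (Visit rates).** *Whp, the kernel satisfies*

$$
\mathbb E[N_T(u)\mid P]\le S^\epsilon\bigl(1+TS^{-1/q_\rho}\bigr)
$$

*for all $u$, all $T$ and all initial states. This holds with $\rho=1$ for every oracle and with $\rho=1/A$ for Random.*

Attach to each row an infinite sequence of independent outcomes, which the trajectory reads in order. Let $\underline c_i$ be the infimum of $1-\|\mu(\cdot\mid i)\|_2^2$ over all prefixes of this sequence. By the law of large numbers, $\underline c_i\le c_i$. Define

$$
\operatorname{in}(v)=\sum_iP_i(v),\qquad\theta=S^{-1/\gamma+\epsilon},\qquad E_v=\{\operatorname{in}(v)\le\theta\}.
$$

**Lemma 3 (Hard states).** *We have $\Pr(\underline c_{(v,1)}<S^{-\epsilon}\mid E_v)\to0$. Moreover, if events $B_v$ satisfy $\max_v\Pr(B_v\mid E_v)\to0$, then whp $E_v\setminus B_v$ occurs for some $v$.*

Appendices B–D contain the proofs.

### 5.2 Learnable Routes

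**Lemma 4 (Large sets).** *Whp, Random reaches every large set from every state in expected time at most $S^\epsilon$.*

**Lemma 5 (Gateways).** *There are constants $\sigma,p_0>0$ such that whp the following holds. Every set $K$ of size $1\le k\le S/\log^2S$ has a set $W_K$ of $2n$ gateway states, where $n=\lceil\sigma k\log S\rceil$, with these properties.*

*(i) Each gateway has an edge into $K$ of probability at least $(k/S)^{1/\gamma}S^{-\epsilon}$.*

*(ii) For each $\rho$ and each $F\subset W_K$ of size $n$, all states of some large set have a walk to $F$ with $w_\rho\ge(k/S)^{1/q_\rho}S^{-\epsilon}$. These walks have length $O(\log S)$ and use only edges of probability above $p_0$.*

The proofs are in Appendices E and F. It matters that (ii) covers *every* half of $W_K$. Applied to Random and the least visited half, it shows that the other half is sampled enough to reveal its faint edges into $K$. Applied with $\rho=1$ to that other half, it supplies fast routes. Appendix G deduces Theorem 1.

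### 5.3 The Surrogate Optimizer

To sample a hard state often, the optimizer must send a large flow through one of its few entrances. We redraw the column of that state, in the manner of the cavity method, which moves the entrances to random rows. Comparing the optimality conditions of the two kernels shows that such a flow is optimal only if $C_\kappa$ is large. Appendix H gives the proof.

## 6. Conclusion

Under a Dirichlet prior of fixed concentration, the allocation benchmark describes learning only after a discovery phase of $S^{1+1/(A\beta)+o(1)}$ steps. No learner can shorten this phase, and the benchmark's exponent is attainable as soon as it ends. A fixed curvature $\kappa$ can add a polynomial loss that never disappears.

Our bounds are asymptotic and leave factors $S^{o(1)}$ undetermined. They do not cover kernels drawn with growing concentration, as under the Jeffreys prior. The exact exponent of $C_\kappa$ also remains open.

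## Appendix A. Dirichlet Estimates

**(F1) Neutrality.** Given some entries of a row, with sum $r$, the remaining entries are $1-r$ times an independent $\operatorname{Dir}(\alpha,\dots,\alpha)$ vector.

**(F2) Single entries.** If $X\sim\operatorname{Beta}(\alpha,b)$ with $b\to\beta$, its density is $(1+o(1))\alpha p^{\alpha-1}(1-p)^{b-1}$. For fixed $C$ and $S^{-C}\le x=o(1)$, integration gives

$$
\Pr(X\ge x)=(1+o(1))\alpha\log(1/x),\qquad\mathbb E[X;X<x]=O(\alpha x).
$$

Also $AS\Pr(X\in I)\to\nu(I)$ for intervals $I$ bounded away from zero, and $AS\,\mathbb EX^q\to m(q)$ for $q>0$.

**(F3) Sparsity.** For fixed $C$, whp no row or column has $\log^2S$ entries of size at least $S^{-C}$. Indeed, let $j=\lceil\log^2S\rceil$. By (F1) and (F2), any $j$ specified entries are all that large with probability at most $O(\log S/S)^j$. A given row or column thus fails with probability at most $O(\log S)^j/j!$, which is superpolynomially small.

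**(F4) Coefficients.** We have $\Pr(\underline c_i<x)=O(x^{\beta/3})$.

To see this, let $Y$ be the mass of $P_i$ on $\lfloor S/2\rfloor$ fixed states. It is a Beta variable with both parameters in $[\beta/3,2\beta/3]$. Since $c_i\ge2Y(1-Y)$, we get $\Pr(c_i\le2x)=O(x^{\beta/3})$.

By Jensen's inequality, $1-\|\mu(\cdot\mid i)\|_2^2$ is at least the posterior mean of $c_i$. At the first prefix where it falls below $x$, the event $\{c_i\le2x\}$ has posterior probability at least $1/2$. Hence $\Pr(\underline c_i<x)\le2\Pr(c_i\le2x)$.

## Appendix B. Proof of Lemma 1

We generate the learner's trajectory by the urn scheme of Blackwell and MacQueen (1973). A row used $n$ times before returns a fresh uniform state with probability $\beta/(\beta+n)$. Otherwise it copies one of its earlier outcomes. Take the fresh states from one i.i.d. sequence, and let $J$ be the number used.

The conditional probabilities of a fresh draw sum to

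$$
\sum_i\sum_{n<N_T(i)}\frac\beta{\beta+n}
\le\sum_i\Bigl[1+\beta\log\Bigl(1+\frac{N_T(i)}\beta\Bigr)\Bigr]
\le S\Bigl[A+\gamma\log\Bigl(1+\frac T{\gamma S}\Bigr)\Bigr],
$$

where the last step uses concavity. The right side equals $S(\log S-\omega_S)$ for some $\omega_S\to\infty$.

The difference between $J$ and this sum is a martingale of variance at most $S\log S$. So $J\le S(\log S-\omega_S+1)$ whp. By the coupon collector theorem, that many uniform draws miss at least two states whp. One of them is not the initial state and is never visited. ∎

## Appendix C. Proof of Lemma 2

Fix $q_\rho<q<q'$ and put $\Delta=S^{-1/q'}$. Call a walk *heavy* if $w_\rho\ge\Delta$. We first show that whp any two states are joined by at most $R=(\log S)^{O(1)}$ heavy walks.

**A first-moment bound.** For large $S$, one edge satisfies $AS\,\mathbb Ew_\rho^q\le z$ for a constant $z<1$. For distinct edges, the expected product of the $q$th powers of their weights is at most the product of the expectations. Within a row, this follows from the Dirichlet moment formula and the log-convexity of $\Gamma$.

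Fix a directed multigraph with $n$ vertices and $e$ edges. A copy of it assigns distinct states to the vertices and actions to the edges, so that the resulting edges are distinct. By Markov's inequality,

$$
\Pr(\text{some copy has weight product}\ge x)\le x^{-q}S^{n-e}z^e.\tag{1}
$$

**Lengths.** By (1), whp no heavy simple path has $\lceil\log^2S\rceil$ edges.

Next apply (1) to cycles, with an arbitrarily large fixed exponent in place of $q$. This makes $z$ arbitrarily small and shows that whp every simple cycle has weight below $1-1/\log S$. Loop erasure then splits a heavy walk into a heavy simple path and at most $\log^2S$ heavy simple cycles. Its length is thus at most $\ell=O(\log^4S)$.

**Unions of walks.** For $x\ge\Delta$, let $H_x(s,u)$ be the union of all walks from $s$ to $u$ of weight at least $x$. If there are any, build it from a simple path of weight at least $x$ as follows.

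Take such a walk that uses an edge outside the current graph. Starting with its first such edge, follow it until it reaches the current graph or repeats a new vertex. Add this segment, which we call an *ear*.

An ear has weight at least $x$, has $O(\log^2S)$ edges, and adds one more edge than it adds vertices. There are $(\log S)^{O(1)}$ shapes with a fixed number $r$ of ears. By (1), the probability that any of them occurs is at most

$$
(\log S)^{O(1)}x^{-q(r+1)}S^{1-r}.
$$

This vanishes for $x=\Delta$ and a large constant $r$, and also for $x=\Delta^{1/3}$ and $r=2$. So whp every $H_\Delta(s,u)$ has $O(\log^2S)$ edges, and every $H_{\Delta^{1/3}}(s,u)$ has at most one undirected cycle.

A graph of the second kind contains at most $\ell+2$ walks from $s$ to $u$ of length at most $\ell$. If it has no directed cycle, there are at most two. Otherwise there is at most one of each length.

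Cut a heavy walk greedily into maximal segments of weight at least $\Delta^{1/3}$, separated by single edges. There are at most two separating edges, and they lie in $H_\Delta(s,u)$. This gives $R=O(\ell^3\log^4S)$.

**Visits.** Consider a visit to $u$. The whole preceding trajectory is heavy for at most $R$ visits. For any other visit, take the shortest final segment that is not heavy. It consists of one edge $(s,a,s')$ followed by a heavy walk to $u$. By (F3), such segments starting from a given $s$ have total weight at most

$$
R\sum_{a,s'}\min\{\Delta,P(s'\mid s,a)\}\le RA(\Delta\log^2S+1/S).
$$

Sum over the $T$ starting times and take $q'$ close to $q_\rho$. ∎

## Appendix D. Proof of Lemma 3

By (F2), all entries of column $v$ lie below $\theta/\log S$ with probability $S^{-1+\gamma\epsilon+o(1)}$. Given this event, their sum has mean $O(\theta/\log S)$. Hence $\Pr(E_v)\ge S^{-1+\gamma\epsilon+o(1)}$, and $X=\sum_v\mathbf 1_{E_v}$ satisfies $\mathbb EX\to\infty$.

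For $u\ne v$, (F1) shows that $\Pr(E_v\mid\text{column }u)$ increases in each entry of column $u$. The indicator of $E_u$ decreases in these independent entries. Harris's inequality makes $E_u$ and $E_v$ negatively correlated, so $\operatorname{Var}X\le\mathbb EX$. Thus $X\ge\mathbb EX/2$ whp. The expected number of states with $E_v\cap B_v$ is $o(\mathbb EX)$, which proves the second claim.

For the first claim, let $Y$ be the fraction of rows with $\underline c_i<S^{-\epsilon}$. Since $E_v$ is symmetric in the rows, the probability in question equals $\mathbb E[Y\mid E_v]$. By (F4), $\mathbb EY\to0$. By Hoeffding's inequality,

$$
\Pr(Y>\mathbb EY+S^{-1/4})\le e^{-2\sqrt S}=o(\Pr(E_v)).
$$

Hence $\mathbb E[Y\mid E_v]\to0$. ∎

## Appendix E. Growth of Neighborhoods

Since $\mathbb E\operatorname{in}(v)^2\le A^2+A$, the event $\mathcal G=\{\sum_v\operatorname{in}(v)^2\le S\log\log S\}$ holds whp.

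**Lemma 6 (Growth).** *Fix $\rho$, $0<q<q_\rho$ and $B>0$. There is $p_0>0$ such that the following holds for large $S$. Suppose the columns of a set $K$ have been revealed, with $|K|\le n_\star$. Let $F$ be a set of $n$ states outside $K$, chosen from this information, with $1\le n\le n_\star$.*

*On $\mathcal G$, outside an event of conditional probability at most $e^{-Bn}$, all states of some large set have a walk to $F$ with $w_\rho\ge(n/S)^{1/q}$. These walks have a common length $O(\log S)$ and use only edges of probability above $p_0$.*

*The same holds for walks from $F$ when rows are revealed instead of columns.*

**Proof.**

*Step 1: limit trees.* Consider two branching trees with labeled edges. In the backward tree, the labels below each vertex form a Poisson process of intensity $\nu$. In the forward tree, they form $A$ independent Poisson–Dirichlet$(\beta)$ sequences. Such a sequence is the limit in law of the ranked entries of a row, and its mean measure is $\nu/A$ (Kingman, 1975).

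In both trees, each vertex has infinitely many children, with mean label measure $\nu$. The weight of a vertex is the product of $\rho p$ over the labels $p$ on its path from the root.

We claim that for every $\zeta>0$ there are $h$ and $L>0$ with the following property. Writing $b=\lceil e^{qL}\rceil$, with probability at least $1-\zeta$,

$$
\text{at least }2b\text{ vertices at depth }h\text{ have weight above }e^{-L}.\tag{2}
$$

We use the classical embedded-process argument for branching random walks (see Biggins, 1977). Choose $q_1\in(q,q_\rho)$ and $p_1>0$ with $z=\int_{p_1}^1(\rho p)^{q_1}\nu(dp)>1$, and keep only labels above $p_1$. At depth $j$, the $q_1$th powers of the weights have expected sum $z^j$. These weights lie in $O(j)$ intervals $(e^{-l},e^{1-l}]$ with integer $l\ge1$. So for large $j$, there is an $l$ such that the expected number of depth-$j$ vertices of weight above $e^{-l}$ is at least $e^{q_1l}$.

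Iterating this selection gives a supercritical Galton–Watson process with finite variance. By the Paley–Zygmund inequality, its generation $g$ has at least $e^{q_1lg}/2$ members with probability at least some $\pi_0>0$, uniformly in $g$.

Choose $k_0$ with $(1-\pi_0)^{k_0}\le\zeta/2$. Choose $l_0$ so that, with probability at least $1-\zeta/2$, the root of the full tree has $k_0$ children of weight above $e^{-l_0}$. Start the embedded process from each of them. For large $g$, this proves (2) with $h=1+jg$ and $L=l_0+lg$.

Set $p_0=e^{-L}$. Only labels above $p_0$ matter for (2).

*Step 2: exploring the kernel.* Initially the states of $K\cup F$ are *touched*. To *expand* a state, reveal its column (backward case) or its rows (forward case). Its children are the untouched states joined to it by a revealed edge of probability above $p_0$. They become touched.

Suppose that $O(n_\star)=o(S)$ states are touched. We check that the labels of the children converge in conditional law to those of the limit tree above $p_0$, uniformly over histories.

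In the forward case, the new rows are independent of the past. Their boundedly many entries above $p_0$ sit at uniform positions. These positions are distinct and untouched whp.

In the backward case, let $U$ be the set of revealed columns and put $r_i=P_i(U)$. As long as these columns respect the bound in $\mathcal G$, the Cauchy–Schwarz inequality gives

$$
\sum_ir_i=\sum_{u\in U}\operatorname{in}(u)\le(|U|\,S\log\log S)^{1/2}=o(S).
$$

So all but $o(S)$ rows belong to untouched states and have $r_i=o(1)$. By (F1), the new entries are independent with laws $(1-r_i)\operatorname{Beta}(\alpha,\beta-o(1))$. Each exceeds $p_0$ with probability $O(1/S)$. Now (F2) and the Poisson limit theorem give the required convergence.

*Step 3: iteration.* A *trial* at a state expands its descendants down to depth $h$, leaving the last level unexpanded. It is abandoned if it would touch more than $R_0$ states, and it succeeds if (2) holds. For a large constant $R_0$ and large $S$, each trial fails with conditional probability at most $2\zeta$. If the revealed columns ever violate the bound in $\mathcal G$, we stop and count no further failures.

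Run trials one by one at each state of a frontier of size $n'$, starting with $F$. More than half of them fail with probability at most $2^{n'}(2\zeta)^{n'/2}=(8\zeta)^{n'/2}$. Otherwise the vertices in (2) supply a new frontier of size $bn'$.

Stop at the first $j$ with $nb^j\ge n_\star$. Only $O(n_\star)$ states are touched in total. For small $\zeta$, the failure probabilities sum to at most $e^{-Bn}$. The final walks have length $jh$ and weight at least $e^{-jL}\ge b^{-j/q}\ge(n/S)^{1/q}$. ∎

## Appendix F. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** For a set $G$ of size $n_\star$, the mass $P(G\mid s,1)$ is $\operatorname{Beta}(b,\beta-b)$ with $b=\alpha n_\star=o(1)$. It is below $S^{-\epsilon}$ with probability at most $2S^{-\epsilon b}$. Moreover, $4^S(2S^{-\epsilon b})^{n_\star/2}\to0$. A union bound over pairs of sets shows that whp

$$
\text{for each large }G,\text{ fewer than }n_\star/2\text{ states have }P(G\mid s,1)<S^{-\epsilon}.\tag{3}
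$$

Fix a start $s$ and reveal rows breadth first. Give each state two children, namely its most likely successors under actions 1 and 2, and discard repeated states. Stop at depth $\lceil\log_2\log S\rceil+1$.

The $O(\log S)$ children are independent and uniform, so two discards occur with probability $O(\log^4S/S^2)$. Otherwise the last level has at least $\log S$ states, all with unrevealed rows. By (F3), the largest entry of every row is at least $1/(2\log^2S)$. These states are therefore reached by walks of weight $S^{-o(1)}$.

Apply the forward case of Lemma 6 with $\rho=1/A$, $1/q=1+\epsilon$ and $B=2$. Take a union bound over $s$. Whp, every start has a large set of states, each of which Random reaches with probability at least $S^{-1-2\epsilon}$ at a common time $O(\log S)$.

By (3), the next step enters a given large set with probability at least $n_\star S^{-1-3\epsilon}/(2A)\ge S^{-4\epsilon}$. Repeating the attempt bounds the expected hitting time by $S^{5\epsilon}$. Rename $\epsilon$. ∎

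**Proof of Lemma 5.** Fix $K$, reveal its columns, and put $x=(k/S)^{1/\gamma}S^{-\epsilon}$. Note that $k\alpha\log(1/x)=o(1)$. By (F1), (F2) and Bonferroni's inequalities, a state has an edge of probability at least $x$ into $K$ with probability $(1+o(1))Ak\alpha\log(1/x)$. The number $X$ of such states outside $K$ is binomial, with

$$
\mathbb EX=(1+o(1))\,k\,[\log(S/k)+\gamma\epsilon\log S].
$$

For $z\in(0,1)$, we have $\Pr(X<2n)\le z^{-2n}e^{-(1-z)\mathbb EX}$. Choosing first $z$ and then $\sigma$ small makes this at most $(k/S)^kS^{-\gamma\epsilon k/2}$. There are at most $(eS/k)^k$ sets of size $k$, so whp $X\ge2n$ for every $K$. Let $W_K$ be the first $2n$ such states. This proves (i).

For (ii), apply the backward case of Lemma 6 with $1/q=1/q_\rho+\epsilon$ and $B=2+2/\sigma$. For each $k$ there are at most $S^k4^n$ pairs $(K,F)$. Finally, $\sum_kS^k4^ne^{-Bn}\le\sum_kS^{-k}\to0$. ∎

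## Appendix G. Proof of Theorem 1

Part (a) follows from Lemma 1, because an unvisited row has variance $M_0$.

We will use the standard fact that the expected row counts of a closed tour satisfy the flow equations. In particular, playing row $i$ and returning to its state gives some $d\in\mathcal D$ with

$$
d_i\ge1/(D+1).\tag{4}
$$

**Lower bounds.** Put $\chi_\rho=1/\gamma+1/q_\rho$. This equals $\chi$ for oracles and $\tau^\star$ for Random. Let $T\ge S^{\chi_\rho}$. On $E_v$ and the event of Lemma 2,

$$
\mathbb E[N_T(v)\mid P]\le1+\sum_i\mathbb E[N_T(i)\mid P]\,P_i(v)\le3TS^{2\epsilon-\chi_\rho}.
$$

Let $B_v$ be the event that $\underline c_{(v,1)}<S^{-\epsilon}$, or that the event of Lemma 2 holds and $N_T(v)>TS^{3\epsilon-\chi_\rho}$. By Markov's inequality and Lemma 3, whp $E_v\setminus B_v$ occurs for some $v$. Then $M_T\ge S^{\chi_\rho-5\epsilon}/T$.

By (F4), whp at least half of the rows have $\underline c_i\ge S^{-\epsilon}$. One of them has at most $2T/(SA)$ samples. So $M_T\ge S^{1-2\epsilon}/T$ for $T\ge S$. Similarly, $C^\star\ge\sum_ic_i\ge S^{1-2\epsilon}$.

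For any $d\in\mathcal D$, run the associated policy from stationarity for $S$ steps. Lemma 2 bounds the mass that $d$ gives to any state by $2S^{\epsilon-1/q^\star}$. The flow equation then bounds the mass of the state $v$ above by $2S^{2\epsilon-\chi}$. Hence $C^\star\ge S^{\chi-4\epsilon}$, and (4) gives $D\ge S^{\chi-4\epsilon}$.

**Oracle upper bounds.** Run the sweeps of Algorithm 1 from the start, with $\mu=P$ and all edges trusted. Let $|K|=k\le S/\log^2S$. By Lemma 5, every state of $G_K$ has a route of probability at least $(k/S)^\chi S^{-2\epsilon}$. By Lemma 4, each attempt takes expected time at most $2S^\epsilon$. For a larger $K$, apply Lemma 5 to a subset, at the cost of a polylogarithmic factor.

Every $K$ is therefore reached in expected time at most $S^{4\epsilon}(S/k)^\chi$. Taking $k=1$ bounds $D$. When $j$ rows are unmarked we have $k\ge j/A$, so a sweep has expected length at most

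$$
\sum_{j=1}^{SA}\bigl[1+S^{4\epsilon}(SA/j)^\chi\bigr]\le S^{\xi+5\epsilon}.\tag{5}
$$

By Markov's inequality, whp $\lfloor TS^{-\xi-6\epsilon}\rfloor$ sweeps finish within $T/2$ steps. Thus $M_T\le S^{\xi+6\epsilon}/T$.

One sweep followed by a return to the start is a closed tour that uses every row. Since $c_i\le1$, this gives $C^\star\le S^{\xi+6\epsilon}$.

**Random.** Write $\tau=\tau^\star+\delta$ and take $\epsilon<\delta/20$. By Lemmas 4 and 5 with $\rho=1/A$, Random reaches every state in expected time at most $S^{\tau^\star+4\epsilon}$. It reaches every half $F$ of a set $W_K$ in expected time at most $S^{1+3\epsilon}/k$.

Suppose a set has expected hitting time at most $H\ge1$ from every start. Each block of $\lceil2H\rceil+1$ steps then visits it with conditional probability at least $1/2$. So $\lfloor T/2\rfloor$ steps produce $\Omega(T/H)$ visits, except with probability $e^{-\Omega(T/H)}$.

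For a half $F$, we have $T/H\ge kS^{1/\gamma}$, while there are only $e^{O(k\log S)}$ pairs $(K,F)$. A union bound shows that whp, after $\lfloor T/2\rfloor$ steps:

- every state has at least $S^{\delta-5\epsilon}$ visits;
- every half of every $W_K$ contains a state with at least $S^{1/\gamma+\delta-5\epsilon}$ visits.

By Chernoff's bound, each action receives at least a fraction $1/(2A)$ of the visits to its state. Hence Random has $M_T\le S^{\tau^\star+7\epsilon}/T$.

**Algorithm 1.** Apply the second property to the least visited half of $W_K$. It follows that *every* state of the other half $F^+$ has at least $S^{1/\gamma+\delta-5\epsilon}$ visits.

Write $N$ for the counts at the end of the first phase. The edges from $F^+$ into $K$ given by Lemma 5(i) satisfy $N(i)P_i(s')\ge S^{\delta/2}$. So do all edges of probability above $p_0$.

Bernstein's inequality, with a union bound over edges and prefixes of length at most $T$, gives whp

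$$
|N(i,s')-N(i)P_i(s')|=O\Bigl(\sqrt{N(i)P_i(s')\log S}+\log S\Bigr).
$$

All the edges just listed are therefore trusted. Moreover, every trusted edge has $\mu(s'\mid i)/P_i(s')=1+O(\log^{-5/2}S)$. The true and estimated probabilities of any trusted walk of length at most $\log^2S$ thus agree within a factor of two.

Apply Lemma 5(ii) to $F^+$ with $\rho=1$. Every state of $G_K$ then has a route of true probability at least $\frac14(k/S)^\chi S^{-2\epsilon}$. The bound (5) and its consequence for $M_T$ follow as before. Since $\epsilon$ is arbitrary, the theorem is proved. ∎

## Appendix H. Proof of Theorem 2

Put $x=Sd^\kappa$, $\lambda_i=(c_i/x_i)^\kappa$ and $\Lambda=\max_i\lambda_i$, so that $C_\kappa=S\Lambda^{1/\kappa}$. The optimizer is strictly positive. Lagrange multipliers therefore give a constant $Z$ and a function $f$ on states with

$$
\lambda_i=Z+f(s)-P_if\qquad\text{for all }i=(s,a).\tag{6}
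$$

Consequently $\sum_id_i\lambda_i=Z$ for every $d\in\mathcal D$, and $0<Z\le\Lambda$.

**Upper bound.** By (4), $\Lambda\le(D+1)Z$. If $d^\star$ attains $C^\star$, the optimality of $d^\kappa$ gives

$$
S^\kappa Z=\sum_ic_i^\kappa(d_i^\kappa)^{1-\kappa}\le\sum_ic_i^\kappa(d_i^\star)^{1-\kappa}\le(C^\star)^\kappa.
$$

For $\kappa=1$, the first inequality is an equality. The upper bound follows.

**Reduction for the lower bound.** Averaging (6) over actions shows that $f$ has drift at most $\Lambda$ in absolute value under Random. The sets where $f$ is at most and at least its median are both large. Optional stopping and Lemma 4 give $\max f-\min f\le2\Lambda S^\epsilon$ whp.

Set $L=\theta^{-1}S^{-(2\kappa+2)\epsilon}$, with $\epsilon$ small enough that $L\ge1$. Let $\mathcal B$ be the set of kernels for which:

1. $\Lambda\le L$ and $\max f-\min f\le2LS^\epsilon$;
2. every column has at most $\log^2S$ entries of size at least $\theta S^{-2}$;
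3. at most $S^{1-\epsilon\beta/4}$ rows have $c_i<S^{-\epsilon}$.

The last two conditions hold whp by (F3) and (F4). It suffices to prove $\Pr(\mathcal B)\to0$, since then $\Lambda>L$ whp. Put $\mathcal B_v=\mathcal B\cap\{c_{(v,1)}\ge S^{-\epsilon}\}$. By Lemma 3, it is enough to prove $\Pr(\mathcal B_v\mid E_v)\to0$.

**Redrawing one column.** Condition on $E_v$ and write

$$
P_i=(1-r_i)P_i^0+r_i\delta_v,\qquad r_i=P_i(v),
$$

where $\delta_v$ is the point mass at $v$. By (F1), the vector $r$ is independent of $P^0$. It is also exchangeable. Build $P'$ from the same $P^0$ and an independent copy $r'$ of $r$. Primes denote quantities belonging to $P'$.

The two kernels are i.i.d. given $P^0$. By Jensen's inequality, both lie in $\mathcal B_v$ with probability at least $\Pr(\mathcal B_v\mid E_v)^2$.

Call a row *ordinary* for $P'$ if $c_i'\ge S^{-\epsilon}$ and $x_i'\le S^\epsilon$. Since $\sum_ix_i'=S$, only a polynomially small fraction of rows fail to be ordinary when $P'\in\mathcal B$. The set $I=\{i:r_i\ge\theta S^{-2}\}$ is independent of $P'$ and uniform given its size. That size is at most $\log^2S$ when $P\in\mathcal B$.

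Outside an event of probability $o(1)$, membership of both kernels in $\mathcal B_v$ thus implies that all rows of $I$ are ordinary for $P'$, and all rows of $I'$ are ordinary for $P$. We show that this situation is impossible for large $S$.

**Comparing the optimizers.** Let $y=\sum_ix_ir_i$ and $y'=\sum_ix_i'r_i'$. By symmetry, assume $y\ge y'$. The flow equation at $v$ gives

$$
y\ge x_{(v,1)}\ge S^{-\epsilon}L^{-1/\kappa}\ge S^{-\epsilon}/L=\theta S^{(2\kappa+1)\epsilon}.\tag{7}
$$

The cross sums $\sum_ix_i'r_i$ and $\sum_ix_ir_i'$ are each at most $\theta S^\epsilon+\theta/S\le y$.

Define $\Phi_i=(\lambda_i'-\lambda_i)(x_i-x_i')$. Using (6) and the flow equations for both kernels,

$$
\begin{aligned}
\sum_i\Phi_i&=\sum_ix_i(P_i-P_i')f'+\sum_ix_i'(P_i'-P_i)f\\
&\le2LS^\epsilon\sum_i(x_i+x_i')(r_i+r_i')\le8LS^\epsilon y.
\end{aligned}\tag{8}
$$

The negative terms of this sum are small. Suppose $\Phi_i<0$, say with $x_i>x_i'$ and $\lambda_i>\lambda_i'$. Then $c_i-c_i'\ge\lambda_i^{1/\kappa}(x_i-x_i')$, so

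$$
|\Phi_i|\le\lambda_i^{1-1/\kappa}|c_i-c_i'|\le4L|r_i-r_i'|.
$$

The negative terms therefore total at most $8L\theta\le Ly$ in absolute value. By (8), every $\Phi_i$ is at most $9LS^\epsilon y$.

On the other hand, rows outside $I$ contribute at most $\theta/S\le y/2$ to $y$. Since $\sum_ir_i\le\theta$, some row $g\in I$ has $x_g\ge y/(2\theta)$. By (7), $x_g\ge S^{3\epsilon}/2$.

This row is ordinary for $P'$, so $\lambda_g'\ge S^{-2\kappa\epsilon}$ and $x_g'\le x_g/2$. Also $\lambda_g\le x_g^{-\kappa}\le\lambda_g'/2$. Hence

$$
\Phi_g\ge\frac{S^{-2\kappa\epsilon}\,y}{8\theta}=\frac18LS^{2\epsilon}y,
$$

which exceeds $9LS^\epsilon y$ for large $S$. This contradiction proves $\Pr(\mathcal B_v\mid E_v)\to0$.

Thus whp $C_\kappa>SL^{1/\kappa}\ge S^{1+1/(\gamma\kappa)-5\epsilon}$, and renaming $\epsilon$ completes the proof. ∎
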